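\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{{\bf X}}
\newcommand{\av}[1]{\|#1\|_{\rm av}}
\newcommand{\scr}{\sigma_{\rm crit}}
\newcommand{\tr}{\operatorname{Tr}}
\newenvironment{proof}{\par\noindent\textit{Proof.} }{\hfill$\square$\par\medskip}

\title{Random autoencoders beyond the edge-of-chaos:\\ loss of fixed points and a Perron--Frobenius theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A wide autoencoder with Gaussian weights and ReLU or LeakyReLU activation has a critical weight variance, its edge-of-chaos. We ask what becomes of its fixed points beyond this value. In sigmoidal networks they lose stability and multiply. We show that here they disappear.

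With Gaussian biases, the mean number of fixed points is exactly one, for every variance, depth and choice of widths. Nevertheless, outside an event of exponentially small probability, there is exactly one fixed point below the edge, while above it the iterates of \emph{every} input tend to infinity. Thus there are no fixed points, no cycles and no bounded chaotic sets beyond the edge-of-chaos.

This goes together with a Perron--Frobenius theorem for the bias-free autoencoder, a map that preserves no order. Apart from inputs that are annihilated, or nearly so, all orbits grow at almost the same rate and align with one direction. The proofs combine a matrix form of Gordon's inequality with an exact formula for the mean squared distance from a planar Gaussian point to the graph of the activation.
\end{abstract}

\section{Introduction}

\subsection{Beyond the edge-of-chaos: what and why?}

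An autoencoder of depth $L$ is a map $\X\colon\R^N\to\R^N$ of the form
\begin{equation}
\X=\Phi^{(L)}\circ\dots\circ\Phi^{(1)},\qquad \Phi^{(k)}(x)=\phi(W^{(k)}x+b^{(k)}).
\end{equation}
Here $W^{(k)}$ is an $n_{k+1}\times n_k$ matrix, $n_1=n_{L+1}=N$, and the activation $\phi$ acts on each coordinate. The fixed points of $\X$ are the inputs that it reconstructs exactly. One looks for them by feeding the output back into the same network:
\begin{equation}\label{iter}
s_0=s,\qquad s_{m+1}=\X(s_m).
\end{equation}

Berlyand, Sarapin, Shmalo, Slavin and Sodin \cite{BSSSS} study this iteration for Gaussian weights of variance $\sigma^2/n_k$. For ReLU they show that the local edge-of-chaos (EoC), defined by the norm of the Jacobian at a given input, tends to $\sigma^2=2$ with the depth. For deep bias-free ReLU and LeakyReLU networks they also show that the origin attracts all of $\R^N$ when $\sigma$ lies below an explicit smaller value. A unique attracting fixed point had been observed numerically in \cite{BKS}.

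These results on fixed points concern the ordered side of the edge. For the other side, the standard picture comes from sigmoidal networks: the dynamics becomes chaotic \cite{SCS} and the mean number of fixed points becomes exponentially large \cite{WT} (see also \cite{Eq}). For threshold-linear systems, mean-field theory predicts that \emph{typical} trajectories can grow without bound \cite{KS,Bunin}. It does not see unstable fixed points or cycles, which depend on the weights and are missed by typical trajectories. So we ask:
\begin{quote}
\textit{Beyond its edge-of-chaos, does a random autoencoder still reconstruct any input exactly? Does it have any bounded orbit at all?}
\end{quote}
The answer to both questions is no, although the mean number of fixed points does not change at the edge. We also determine where the orbits go.

\subsection{Notation and main results}

We use the model of \cite{BSSSS}. The entries of $W^{(k)}$ are $N(0,\sigma^2/n_k)$ with $\sigma>0$, those of $b^{(k)}$ are $N(0,\tilde\sigma^2)$, and all are independent. The activation is $\phi(y)=\max\{y,\alpha y\}$ with $0\le\alpha<1$. We write $\X_0$ for the autoencoder with the same weights and no biases. Both maps take values in $\Omega_\alpha$, which is $\R^N_+$ for $\alpha=0$ and $\R^N$ otherwise. Put
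\begin{equation}
\kappa^2=\frac{1+\alpha^2}{2},\qquad \scr=\frac1\kappa,\qquad \rho=(\kappa\sigma)^L .
\end{equation}
Thus $\scr^2$ is the mean-field EoC \cite{Poole,HDR}, and it equals $2$ for ReLU.

Our first result is an identity at finite size.

\begin{theorem}\label{thm:mean}
Let $\tilde\sigma>0$. For all $\sigma$, $\alpha$, $L$ and all widths, the expected number of fixed points of $\X$ equals $1$.
\end{theorem}

The proof is a sign-flip argument in the spirit of Wendel \cite{Wendel}. The same symmetry was used for ReLU Jacobians by Hanin and Nica \cite{HN}. An analogous identity is classical for asymmetric networks of binary neurons \cite{GRY}.

From now on $L\ge1$ is fixed and $cN\le n_k\le CN$ for fixed $C>c>0$. A statement holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability at most $\widetilde C e^{-\widetilde cN}$, where $\widetilde C,\widetilde c>0$ depend only on the fixed parameters. The next theorem shows that Theorem~\ref{thm:mean} describes a typical network on one side of the edge only.

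\begin{theorem}\label{thm:fix}
Let $\tilde\sigma>0$ and $\varepsilon>0$.
\begin{enumerate}
\item[(i)] If $\sigma<\scr$, then w.o.p.\ $\X$ has exactly one fixed point $s_*$, and
\[
\left|\frac{\|s_*\|^2}{N}-\frac{\tilde\sigma^2}{\scr^2-\sigma^2}\right|\le\varepsilon .
\]
\item[(ii)] If $\sigma>\scr$, then w.o.p.\ the orbit \eqref{iter} of every $s\in\R^N$ satisfies
\[
\lim_{m\to\infty}\|s_m\|=\infty,\qquad \limsup_{m\to\infty}\left|\frac{\|s_{m+1}\|}{\|s_m\|}-\rho\right|\le\varepsilon .
\]
In particular, $\X$ has no fixed point, no periodic orbit and no nonempty bounded invariant set.
\end{enumerate}
\end{theorem}

So at every depth the EoC is the threshold for the \emph{existence} of a fixed point, and the fixed point moves off to infinity as the edge is approached. The limits in (ii) are taken at fixed $N$, and $s$ may depend on the weights.

Above the edge, the mean in Theorem~\ref{thm:mean} is produced by exponentially rare networks, which on average have exponentially many fixed points. The exponential order is correct. Indeed, the proof of Theorem~\ref{thm:mean} shows that there are at most $2^{n_1+\dots+n_L}$ fixed points, so one exists with probability at least $2^{-(n_1+\dots+n_L)}$. A gap between the mean and the typical number of equilibria was found by the replica method for the related Lotka--Volterra system \cite{Ros}.

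\medskip
Far from the origin the biases are negligible, so the direction of escape is governed by the positively homogeneous map $\X_0$. We call $v\ne0$ an \emph{eigenvector} with \emph{eigenvalue} $\lambda>0$ if $\X_0(v)=\lambda v$. We say that the autoencoder \emph{has a bottleneck} if $\min_k n_k\le(1-c)N$.

\begin{theorem}[Perron--Frobenius theorem]\label{thm:PF}
For all $\sigma>0$ and $\varepsilon>0$ there is $m_0$, independent of $N$, such that w.o.p.\ the following holds.
\begin{enumerate}
\item[(i)] $\X_0$ has a unit eigenvector $v$ with eigenvalue in $[\rho-\varepsilon,\rho+\varepsilon]$. The empirical law of the coordinates of $\sqrt N v$ is within $\varepsilon$ of the law of $\phi(g)/\kappa$, $g\sim N(0,1)$, in the Wasserstein distance $W_2$.
\item[(ii)] If $s\in\Omega_\alpha\setminus\{0\}$ and $\|\X_0(s)\|\ge\varepsilon\|s\|$, then the orbit $(s_m)$ of $s$ under $\X_0$ never vanishes, and
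\begin{equation}\label{align}
\left|\frac{\|s_{m+1}\|}{\|s_m\|}-\rho\right|\le\varepsilon,\qquad
\left\|\frac{s_m}{\|s_m\|}-v\right\|\le\varepsilon\qquad\text{for all } m\ge m_0 .
\end{equation}
\item[(iii)] If $\alpha=0$, or if the autoencoder has a bottleneck, then the conclusion of (ii) holds for every $s\in\Omega_\alpha$ with $\X_0(s)\neq0$. In particular, all eigenvalues lie within $\varepsilon$ of $\rho$, and all unit eigenvectors lie within $\varepsilon$ of $v$.
\end{enumerate}
\end{theorem}

The assumption in (iii) cannot be dropped. For LeakyReLU with equal widths, $\X_0$ is almost surely a homeomorphism, so each of its iterates attains every direction.

\begin{corollary}\label{cor:dir}
Let $\tilde\sigma>0$, $\sigma>\scr$ and $0<\varepsilon\le1/2$. Then w.o.p.\ every orbit of $\X$ satisfies $\limsup_{m}\bigl\|s_m/\|s_m\|-v\bigr\|\le\varepsilon$, with $v$ as in Theorem~\ref{thm:PF}.
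\end{corollary}

Classical nonlinear Perron--Frobenius theory \cite{LN} treats order-preserving maps, and does not apply to weights of both signs. The alignment of two \emph{prescribed} inputs by \emph{independent} ReLU layers is well known \cite{CS,HDR}. For estimates uniform in the input, when the independent layers are much wider than the input, see \cite{MP} and the references there. In Theorem~\ref{thm:PF} the inputs fill a space of dimension comparable to the width, and the same weights are reused forever.

For $\rho<1$, Theorem~\ref{thm:PF} also shows that the origin attracts all orbits of $\X_0$, because an orbit that never meets the condition in (ii) shrinks by a factor $\varepsilon$ at every step. This extends \cite[Corollary 1.4]{BSSSS}.

Our last result describes the eigenvectors of a single ReLU layer more closely.

\begin{proposition}\label{pro:one}
Let $L=1$ and $\alpha=0$, so that $\X_0(s)=(Ws)_+$, and let $N\to\infty$.
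\begin{enumerate}
\item[(i)] For $0\le\lambda_1<\lambda_2\le\rho$, the expected number of unit eigenvectors with eigenvalue in $(\lambda_1,\lambda_2)$ is $(1+o(1))\,\frac{\lambda_2-\lambda_1}{\rho}\sqrt{N/\pi}$.
\item[(ii)] With probability tending to one, every unit eigenvector is a Lyapunov unstable fixed point of $s\mapsto\X_0(s)/\|\X_0(s)\|$.
\end{enumerate}
\end{proposition}

By (i), the mean spectrum fills the interval $(0,\rho)$, just as for a Gaussian matrix, whereas the typical spectrum collapses to the endpoint. By (ii), the error $\varepsilon$ in \eqref{align} cannot be replaced by one that tends to zero as $m\to\infty$ at fixed $N$.

\begin{remark}
We do not determine the optimal constant $\widetilde c$, nor the width of the critical window around $\scr$.
\end{remark}

Section 2 proves the two counting results. Section 3 proves Theorem~\ref{thm:fix} and contains the main argument. Section 4 proves Theorem~\ref{thm:PF} and its corollary. The Appendix proves the Gaussian comparison inequality that we use.

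\section{Proof of Theorem~\ref{thm:mean} and Proposition~\ref{pro:one}}

\subsection{Proof of Theorem~\ref{thm:mean}}

Let $n=n_1+\dots+n_L$. Passing to pre-activations gives a bijection between fixed points of $\X$ and solutions $y=(y_1,\dots,y_L)\in\R^n$ of
\[
y_k=W^{(k)}\phi(y_{k-1})+b^{(k)},\qquad y_0:=y_L .
\]
We write this system as $y={\bf W}\phi(y)+{\bf b}$, with a block-cyclic matrix ${\bf W}$.

For $e\in\{\pm1\}^n$ let $D_e$ be the diagonal matrix with entries $1$ where $e_i=1$ and $\alpha$ where $e_i=-1$. The determinant of $I-{\bf W}D_e$ is a polynomial in the weights that equals $1$ at the origin, so it is almost surely nonzero. Given ${\bf W}$, the vector $y^e=(I-{\bf W}D_e)^{-1}{\bf b}$ has a density, so almost surely it has no zero coordinate. Every solution equals $y^e$ for an $e$ compatible with its signs. Hence the number of fixed points is almost surely
\[
\sum_{e\in\{\pm1\}^n}{\bf 1}\{\operatorname{sign}y^e=e\}.
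\]
For a diagonal sign matrix $S$, the substitution $({\bf W},{\bf b})\mapsto(S{\bf W}S,S{\bf b})$ preserves the law and sends $y^e$ to $Sy^e$. So $\operatorname{sign}y^e$ is uniformly distributed, and each of the $2^n$ terms has mean $2^{-n}$. \hfill$\square$

\subsection{Proof of Proposition~\ref{pro:one}}

We use two facts about a $k\times k$ matrix $G_k$ with independent $N(0,1)$ entries, as $k\to\infty$.
\begin{itemize}
\item For $0\le u_1<u_2\le1$, the mean number of real eigenvalues in $(u_1\sqrt k,u_2\sqrt k)$ is asymptotic to $(u_2-u_1)\sqrt{k/2\pi}$, and the mean number above $\sqrt k$ is $o(\sqrt k)$ \cite{EKS}.
\item The largest real eigenvalue is $\sqrt k+O(1)$ in probability, while the spectral radius minus $\sqrt k$ tends to infinity in probability \cite{RS}.
\end{itemize}

An eigenvector of $\X_0$ with support $I$ restricts to an eigenvector of the submatrix $W_{II}$. Conversely, let $\lambda>0$ be an eigenvalue of $W_{II}$. Almost surely it is simple; let $u$ be its unit eigenvector, extended by zero. Almost surely $Wu$ has no zero coordinate, by orthogonal invariance on $I$ and by independence off $I$. The vector $\pm u$ is an eigenvector of $\X_0$ exactly when $\pm Wu$ is positive on $I$ and negative off $I$.

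The substitution $W\mapsto SWS$ preserves the law of $W$ and the spectrum of $W_{II}$, and it sends $Wu$ to $SWu$. Exactly two of the $2^N$ sign matrices produce the required pattern. Therefore, for every measurable $f\ge0$,
\begin{equation}\label{raycount}
\E\sum_{\text{unit eigenvectors of }\X_0}f(\lambda,\operatorname{spec}W_{II})
=2\,\E\sum_{\lambda\in\operatorname{spec}A,\ \lambda>0}f(\lambda,\operatorname{spec}A),
\end{equation}
where $A=\sigma N^{-1/2}G_k$ and $k$ is an independent $\mathrm{Binomial}(N,1/2)$ variable. Since $k/N$ concentrates exponentially at $1/2$ and $\rho=\sigma/\sqrt2$, the first fact gives (i).

Next let $f$ be the indicator that $\lambda$ equals the spectral radius. By the second fact, \eqref{raycount} tends to zero. So with probability tending to one, for every eigenvector $v$ of $\X_0$ the corresponding $W_{II}$ has an eigenvalue of modulus greater than $\lambda$.

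In a cone around $v$, the map $\X_0$ is a linear map $J$ with the same nonzero spectrum as $W_{II}$. Take $w\ne0$ in the real invariant subspace of the larger eigenvalue. For every $\delta\neq0$, the directions of $J^m(v+\delta w)$ approach that subspace, which does not contain $v$. Hence the normalized orbit of $v+\delta w$ leaves a fixed neighborhood of $v$. This proves (ii). \hfill$\square$

\section{Proof of Theorem~\ref{thm:fix}}

\subsection{Auxiliary tools}

For $x\in\R^n$ put $\av{x}=\|x\|/\sqrt n$, and for a random variable put $\av{\xi}=(\E\xi^2)^{1/2}$. A standard Gaussian matrix has independent $N(0,1)$ entries.

Gordon's inequality \cite{Gordon} controls the action of a Gaussian matrix on one vector that may depend on the matrix. Along an orbit, the same matrix acts on many such vectors, so we need a matrix version.

\begin{theorem}[Matrix Gordon inequality]\label{thm:G}
For $T\ge1$ and $\eta\in(0,1)$ there are $n_0$ and $c'>0$ with the following property. Let $n\ge n_0$, let $\Gamma$ be a standard Gaussian $n\times n$ matrix, and let $\mathcal A\subset\R^{n\times T}\times\R^{n\times T}$ be a compact set of standard Gaussian measure at least $3/4$. With probability at least $1-e^{-c'n}$, for every $U\in\R^{n\times T}$ with $U^\top U=I$ there is $(G,H)\in\mathcal A$ such that
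\begin{equation}\label{eq:G}
\|\Gamma x-GU^\top x\|\le\|H^\top x\|+\eta\sqrt n\,\|x\|\qquad\text{for all }x\in\operatorname{range}U .
\end{equation}
\end{theorem}

An asymptotic matrix Gordon inequality was recently obtained in \cite[Theorem 6.2]{MG}, using the Ghirlanda--Guerra identities to make overlap matrices symmetric. Theorem~\ref{thm:G} is a variant based on the same mechanism, and we claim no novelty for it. Since the formulation is different, we prove it in full in the Appendix.

The next lemma is the source of our results. Let $(\tau,a)=(1/\sqrt2,1)$ if $\alpha=0$, and $(\tau,a)=(1,\alpha)$ otherwise. For $p\ge0$ define
\begin{equation}
\Delta(p)=\frac{\psi-\sin\psi}{2\pi},\qquad \psi=\arctan p-\arctan(\alpha p).
\end{equation}
The function $\Delta$ is continuous and positive on $(0,\infty)$. It is increasing if $\alpha=0$.

\begin{lemma}\label{lem:kink}
Let $g,h$ be independent $N(0,1)$ variables, let $z$ be any square-integrable variable on the same probability space, and let $x=\phi(g+z)$.
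\begin{enumerate}
\item[(i)] $\bigl|\av{x}-\kappa\bigr|\le\av z$ and $\av x\ge a(\tau-\av z)$.
\item[(ii)] If $\av{x}>0$ and $\theta=\E[hx]/\av x\ge0$, then
\[
\theta^2+\Delta\bigl(\theta/\av x\bigr)\le\av z^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\phi$ is $1$-Lipschitz and $\av{\phi(g)}=\kappa$. This gives the first claim of (i), and also the second if $\alpha=0$. For $\alpha>0$ use $|\phi(y)|\ge\alpha|y|$.

For (ii) put $p=\theta/\av x$, so that $\av{h-px}^2=1-\theta^2$. The point $(g+z,px)$ lies on the graph $\mathcal C$ of $p\phi$. Hence
\[
\av z^2+1-\theta^2\ge\E\operatorname{dist}\bigl((g,h),\mathcal C\bigr)^2 .
\]
The graph consists of two rays, which bound sectors of angles $\pi-\psi$ and $\pi+\psi$. A point of radius $r$ at angle $u$ from the nearer ray has distance $r\sin\min\{u,\pi/2\}$ from $\mathcal C$. The angle of $(g,h)$ is uniform and independent of its radius, and $\E r^2=2$. So the right-hand side equals
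\[
\frac2\pi\left(\int_0^{(\pi-\psi)/2}\sin^2u\,du+\int_0^{\pi/2}\sin^2u\,du+\frac\psi2\right)=1+\frac{\psi-\sin\psi}{2\pi},
\]
which proves (ii).
\end{proof}

For a linear activation the graph is a line and $\Delta=0$, so the strict gain comes from the kink of $\phi$. Finally, we need a form of the Leray--Schauder alternative.

\begin{lemma}\label{lem:LS}
If $\X$ has no fixed point, then $\X_0$ has an eigenvalue $\lambda\ge1$.
\end{lemma}

\begin{proof}
Apply Brouwer's theorem to $\X$ followed by the radial retraction onto the ball of radius $R$. This gives $s$ with $\|s\|=R$ and $\X(s)=\lambda_Rs$, where $\lambda_R>1$. The layers are Lipschitz, so $\X-\X_0$ is bounded on $\R^N$. Divide by $R$ and let $R\to\infty$ along a subsequence.
\end{proof}

\subsection{Outline of the proof}

Extend the layer index periodically, and put $c_t=n_t/N$. Let $\ell\in\{1,\dots,L\}$ be the index of a narrowest layer, so that $c\le c_\ell\le1$. We follow an orbit layer by layer:
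\[
x_1=s\in\Omega_\alpha,\qquad x_{t+1}=\phi(W^{(t)}x_t+b^{(t)}),\qquad s_m=x_{mL+1}.
\]
There is no loss in assuming $s\in\Omega_\alpha$, since we may replace $s$ by $\X(s)$. Define
\begin{equation}
r_t=\bigl(\sigma^2\av{x_t}^2+\tilde\sigma^2\bigr)^{1/2},\qquad \mu_t=\av{x_{t+1}}/r_t\quad(\text{if }r_t>0).
\end{equation}
If $x_t$ were independent of the weights and biases, the gain $\mu_t$ would be close to $\kappa$. We show that this eventually holds along every orbit that does not collapse. Steps 1--3 allow $\tilde\sigma=0$.

\begin{itemize}
\item \textbf{Step 1:} On a finite piece of an orbit, write each pre-activation as a Gaussian variable plus a correction.
\item \textbf{Step 2:} Bound the correction by a number $d_t$, and use Lemma~\ref{lem:kink} to show that $d_t$ decreases.
\item \textbf{Step 3:} Show that one step without collapse forces $\mu_t\approx\kappa$ at all sufficiently late times.
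\item \textbf{Step 4:} Show that with biases every orbit has such a step, and conclude.
\end{itemize}

\subsection{Step 1: Gaussian model of a piece of orbit}

Let $E_k\subset\R^{n_k}$ be subspaces, with $k$ taken modulo $L$, and let $\eta\in(0,1)$. An \emph{$\eta$-model} for these subspaces consists of the following data for each $k$:
\begin{itemize}
\item a probability space carrying a uniform index $i\in\{1,\dots,n_k\}$, through which we identify a vector of $\R^{n_k}$ with its $i$-th coordinate, a random variable with the same norm $\av{\cdot}$;
\item two independent finite-dimensional linear spaces $\mathcal G_k$, $\mathcal H_k$ of centered Gaussian variables on this space, with $P_k$ denoting the orthogonal projection onto $\mathcal H_k$;
\item a linear isometry $V_k\colon E_k\to\mathcal G_{k+1}$, and $\beta_k\in\mathcal G_{k+1}$ orthogonal to its range, with $\av{\beta_k}=\tilde\sigma$.
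\end{itemize}
We require that $\av{b^{(k)}-\beta_k}\le\eta\tilde\sigma$ and that
\begin{equation}\label{model}
\av{W^{(k)}x-\sigma V_kx}\le\sigma\sqrt{c_k/c_{k+1}}\,\av{P_kx}+\eta\sigma\av x\qquad\text{for all }x\in E_k .
\end{equation}

\begin{lemma}\label{lem:model}
Fix $T$ and $\eta$. W.o.p.\ every family of subspaces with $\dim E_k\le T$ has an $\eta$-model.
\end{lemma}

\begin{proof}
Write $\R^n=\bigoplus_{k=1}^L\R^{n_k}$. Realize $W^{(k)}$ as $\sigma n_k^{-1/2}$ times the block $(k+1,k)$ of a standard Gaussian $n\times n$ matrix $\Gamma$. Realize $b^{(k)}$ as $\tilde\sigma$ times the block $k+1$ of an independent standard Gaussian vector $w\in\R^n$.

Let $\mathcal A(w)$ be the compact set of pairs $(G,H)$ of $n\times LT$ matrices such that, on every block, the empirical law of the rows of $(G,H,w)$ is within $W_2$-distance $\eta'$ of $N(0,I_{2LT+1})$. This distance is an $n_k^{-1/2}$-Lipschitz function of the rows, and for Gaussian rows its mean tends to zero. By Gaussian concentration and Markov's inequality, w.o.p.\ $\mathcal A(w)$ has measure at least $3/4$. Apply Theorem~\ref{thm:G} conditionally on $w$, with parameters $LT$ and $\eta'$.

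Given the subspaces, choose $U$ whose range contains $\bigoplus E_k$, and take the corresponding $(G,H)$. On block $k$, an optimal coupling provides a uniform index $i$ and a standard Gaussian vector $({\sf g}_k,{\sf h}_k,{\sf w}_k)$ within $L^2$-distance $\eta'$ of the $i$-th row of $(G,H,w)$. Let $\mathcal G_k$ be spanned by the coordinates of $({\sf g}_k,{\sf w}_k)$, and $\mathcal H_k$ by those of ${\sf h}_k$. Put
\[
V_kx=n_k^{-1/2}({\sf g}_{k+1},U^\top x),\qquad \beta_k=\tilde\sigma\,{\sf w}_{k+1}.
\]
For $x\in E_k$, the block $k+1$ of $n_k^{-1/2}GU^\top x$ is within $\eta'\av x$ of $V_kx$. Moreover,
\[
\|H^\top x\|\le n_k\bigl(\|\E[{\sf h}_kx]\|+\eta'\av x\bigr)=n_k\bigl(\av{P_kx}+\eta'\av x\bigr).
\]
Restrict the left-hand side of \eqref{eq:G} to block $k+1$ and multiply by $\sigma(n_kn_{k+1})^{-1/2}$. This gives \eqref{model} if $\eta'$ is a small enough multiple of $\eta$.
\end{proof}

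\subsection{Step 2: A decreasing quantity}

Fix an $\eta$-model. We say that it \emph{covers} $x_t$ if $x_t\in E_t$. Define
\begin{equation}
d_t=c_t\,\frac{\av{P_tx_t}^2}{\av{x_t}^2},
\end{equation}
with $d_t=0$ if $x_t=0$. Then
\begin{equation}\label{apriori}
d_t\le\tau^2c_t .
\end{equation}
This is trivial for $\alpha>0$. For $\alpha=0$ it holds because $\E[hx]\le\E[h_+x]\le\av x/\sqrt2$ whenever $x\ge0$ and $h\sim N(0,1)$.

Suppose that $x_t$ is covered and $r_t>0$. Write
\begin{equation}\label{gz}
W^{(t)}x_t+b^{(t)}=r_t(g_t+z_t),\qquad g_t=\frac{\sigma V_tx_t+\beta_t}{r_t},\qquad \zeta_t=\av{z_t}.
\end{equation}
Then $g_t\in\mathcal G_{t+1}$ is standard Gaussian and $x_{t+1}=r_t\phi(g_t+z_t)$. By \eqref{model},
\begin{equation}\label{zeta}
\zeta_t\le\frac{\sigma\av{x_t}}{r_t}\sqrt{\frac{d_t}{c_{t+1}}}+2\eta,\qquad\text{and hence}\qquad c_{t+1}\zeta_t^2\le d_t+K\eta .
\end{equation}
Here $K$ is a sufficiently large constant depending only on $c$ and $C$. Lemma~\ref{lem:kink}(i) gives
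\begin{equation}\label{mu}
|\mu_t-\kappa|\le\zeta_t,\qquad a(\tau-\zeta_t)\le\mu_t\le K .
\end{equation}
If $d_{t+1}>0$, apply Lemma~\ref{lem:kink}(ii) with $h=P_{t+1}x_{t+1}/\av{P_{t+1}x_{t+1}}$. This variable is standard Gaussian and independent of $g_t$, and $\theta^2=d_{t+1}/c_{t+1}$. We obtain the main inequality
\begin{equation}\label{main}
d_{t+1}+c_{t+1}\,\Delta\!\left(\frac{\sqrt{d_{t+1}/c_{t+1}}}{\mu_t}\right)\le d_t+K\eta .
\end{equation}

We record two consequences. First, $d_{t+1}\le d_t+K\eta$ in all cases. Let $t\ge\ell$ and $r_t>0$, and suppose that the states $x_u$ with $\max\{1,t-L\}\le u\le t$ are covered. Then $r_u>0$ for $u\le t$. Starting from \eqref{apriori} at the last visit to layer $\ell$, we get
\begin{equation}\label{neck}
d_t\le d_*+(L-1)K\eta,\qquad d_*:=\tau^2c_\ell\in[c/2,1].
\end{equation}

Second, call a time $t\ge\ell$ \emph{$\delta$-regular} if $r_t>0$ and either $\mu_t\ge\delta$, or $\alpha=0$ and $\mu_t>0$. This notion does not depend on the model. For all $\delta,\xi>0$ there is $\omega(\delta,\xi)>0$, independent of $\eta$ and $N$, such that at every covered $\delta$-regular time
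\begin{equation}\label{descent}
d_{t+1}\le\max\{\xi,\ d_t+K\eta-\omega(\delta,\xi)\}.
\end{equation}
Indeed, if $d_{t+1}>\xi$, then the argument of $\Delta$ in \eqref{main} is at least $\sqrt{\xi/C}/K$. It is at most $1/\delta$ if $\mu_t\ge\delta$. For $\alpha=0$ no upper bound is needed, because $\Delta$ is increasing.

\subsection{Step 3: One regular time controls the whole future}

\begin{proposition}\label{pro:reg}
For $\delta,\varepsilon\in(0,\kappa/2]$ there are $T_0$ and $\eta>0$, independent of $N$, with the following properties.
\begin{enumerate}
\item[(i)] Let $t$ be a $\delta$-regular time, and let an $\eta$-model cover $x_u$ for $\max\{1,t-L\}\le u\le t'$. Then $r_u>0$ and $\zeta_u\le\varepsilon$ for $t+T_0\le u\le t'$.
\item[(ii)] W.o.p., for every orbit and every $\delta$-regular time $t$, we have $r_u>0$ and $|\mu_u-\kappa|\le\varepsilon$ for all $u\ge t+T_0$.
\end{enumerate}
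\end{proposition}

\begin{proof}
Choose, in this order,
\[
\omega_0=\min\Bigl\{\frac c4,\frac{\omega(\delta,c/4)}2\Bigr\},\quad
\delta_1=\frac{a\omega_0}4,\quad \xi=\frac{c\varepsilon^2}4,\quad
\omega_1=\frac{\omega(\delta_1,\xi)}2,\quad T_0=1+\Bigl\lceil\frac1{\omega_1}\Bigr\rceil,
\]
and then $\eta$ with $LK\eta\le\min\{\omega_0/2,\omega_1,\xi\}$.

(i) By \eqref{neck} and \eqref{descent},
\[
d_{t+1}\le\max\{c/4,\ d_*+LK\eta-\omega(\delta,c/4)\}\le d_*-\omega_0 .
\]
Also $r_{t+1}>0$. Now suppose that $t<u\le t'$, $r_u>0$ and $d_u\le d_*-\omega_0$. Since $c_{u+1}\ge c_\ell$ and $c_\ell\le1$, \eqref{zeta} gives $\zeta_u^2\le\tau^2-\omega_0/2$. Hence $\tau-\zeta_u\ge\omega_0/4$, and $\mu_u\ge\delta_1$ by \eqref{mu}. So $u$ is $\delta_1$-regular, $r_{u+1}>0$, and
\[
d_{u+1}\le\max\{\xi,\ d_u-\omega_1\}\le d_*-\omega_0 .
\]
By induction this holds for all $t<u\le t'$. It follows that $d_u\le\xi$ for $t+T_0\le u\le t'$, and then $\zeta_u^2\le2\xi/c\le\varepsilon^2$.

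(ii) Work on the event of Lemma~\ref{lem:model} with $T=2T_0+L+1$. Apply (i) with $t'=t+2T_0$. By \eqref{mu}, $|\mu_u-\kappa|\le\varepsilon$ for $t+T_0\le u\le t+2T_0$. In particular $\mu_{t+T_0}\ge\kappa/2\ge\delta$, so $t+T_0$ is again $\delta$-regular. Repeat the argument from this time with a new model. The event provides models for all subspaces at once, so we may repeat it indefinitely.
\end{proof}

\subsection{Step 4: Escape to infinity and the number of fixed points}

Let $\tilde\sigma>0$ and $\delta=\min\{a/10,1/(4\sigma)\}$. We claim that w.o.p.\ every orbit has a $\delta$-regular time.

Suppose that an orbit has none. Then $\sigma\av{x_{t+1}}\le(\sigma\av{x_t}+\tilde\sigma)/4$ for all $t\ge\ell$, so $\sigma\av{x_t}\le\tilde\sigma$ for all large $t$. Take such a $t$ with $t\equiv\ell \pmod L$, and a model with $\eta=1/20$ that covers $x_t$. By \eqref{apriori} and \eqref{zeta}, $\zeta_t\le\tau/\sqrt2+1/10$. Since $\tau(1-1/\sqrt2)>1/5$, \eqref{mu} gives $\mu_t\ge a/10$. This contradiction proves the claim.

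By Proposition~\ref{pro:reg}, for every $\varepsilon'>0$, w.o.p.\ every orbit satisfies, for all large $t$,
\begin{equation}\label{mf}
\av{x_{t+1}}^2=\mu_t^2\bigl(\sigma^2\av{x_t}^2+\tilde\sigma^2\bigr),\qquad|\mu_t-\kappa|\le\varepsilon' .
\end{equation}

Let $\sigma>\scr$, and take $\varepsilon'$ with $\sigma(\kappa-\varepsilon')>1$. Then \eqref{mf} shows that $\av{x_t}\to\infty$. It also shows that all limit points of $\|s_{m+1}\|/\|s_m\|$ lie between $\sigma^L(\kappa-\varepsilon')^L$ and $\sigma^L(\kappa+\varepsilon')^L$. This proves Theorem~\ref{thm:fix}(ii).

Let $\sigma<\scr$, and take $\varepsilon'\le\kappa/2$ with $\sigma(\kappa+\varepsilon')<1$. Suppose that $\X_0$ has an eigenvalue $\lambda\ge1$. Along the bias-free orbit of the eigenvector, the product of the numbers $\sigma\mu_t$ over each period equals $\lambda$. So $\mu_t\ge1/\sigma>\kappa+\varepsilon'$ at infinitely many times, and these times are $(\kappa/2)$-regular. W.o.p.\ this is excluded by Proposition~\ref{pro:reg} with $\tilde\sigma=0$. By Lemma~\ref{lem:LS}, w.o.p.\ $\X$ has a fixed point.

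Uniqueness now follows from Theorem~\ref{thm:mean}. The number $\mathcal N$ of fixed points has mean one, so
\[
\PP\{\mathcal N\ge2\}\le\E(\mathcal N-1)_+=\PP\{\mathcal N=0\}.
\]
Finally, the orbit of $s_*$ is periodic, so it satisfies \eqref{mf} for all $t$. Consider the largest and the smallest value of $\av{x_t}$ over a period. We find that $\av{s_*}^2$ lies between the values of $\tilde\sigma^2/(\mu^{-2}-\sigma^2)$ at $\mu=\kappa\pm\varepsilon'$. This proves Theorem~\ref{thm:fix}(i). \hfill$\square$

\section{Proof of Theorem~\ref{thm:PF}}

\subsection{Outline of the proof}

We use the notation of Section 3 with $\tilde\sigma=0$. We may assume that $\varepsilon\le\min\{1,\rho/2\}$. Call an input \emph{admissible} if it satisfies the hypothesis of (ii), or that of (iii) when it applies.

\begin{itemize}
\item \textbf{Step 1:} Show that admissible orbits grow at a rate close to $\rho$.
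\item \textbf{Step 2:} Show that any two admissible orbits align.
\item \textbf{Step 3:} Obtain an admissible eigenvector from the absence of fixed points above the edge.
\end{itemize}

\subsection{Step 1: Growth rate}

We claim that there is a constant $\delta\in(0,\kappa/2]$ such that, w.o.p., the time $L$ is $\delta$-regular for every admissible input. Take a model with small $\eta$ that covers $x_1,\dots,x_L$. There are three cases.
\begin{itemize}
\item If $\|\X_0(s)\|\ge\varepsilon\|s\|$, then $\prod_{t=1}^L\sigma\mu_t\ge\varepsilon$. By \eqref{mu}, $\mu_L\ge\varepsilon\sigma^{-L}K^{1-L}$.
\item If $\alpha=0$ and $\X_0(s)\ne0$, then $\mu_L>0$, which suffices.
\item If $\alpha>0$, $\X_0(s)\neq0$ and there is a bottleneck, then $d_*\le1-c$ and $c_{L+1}=1$. By \eqref{zeta} and \eqref{neck}, $\zeta_L^2\le1-c+LK\eta\le1-c/2$. By \eqref{mu}, $\mu_L\ge\alpha c/4$.
\end{itemize}

Let $\varepsilon_1$ be small; it will be fixed in Step 2. Take $T_0$ and $\eta$ from Proposition~\ref{pro:reg} for the pair $(\delta,\varepsilon_1)$. W.o.p.\ every admissible orbit stays nonzero and satisfies $|\mu_t-\kappa|\le\varepsilon_1$ for all $t\ge L+T_0$. In particular, all these times are $\delta$-regular. Since
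\[
\frac{\|s_{m+1}\|}{\|s_m\|}=\prod_{t=mL+1}^{(m+1)L}\sigma\mu_t ,
\]
the first bound in \eqref{align} follows if $\varepsilon_1$ is small enough.

\subsection{Step 2: Alignment}

Let $g,g'$ be jointly Gaussian $N(0,1)$ variables with correlation $q$, and put $f(q)=\kappa^{-2}\E[\phi(g)\phi(g')]$. This is the correlation map of \cite{CS,Poole}. Since $\phi(y)=\frac{1+\alpha}2y+\frac{1-\alpha}2|y|$,
\[
f(q)-q=\frac{(1-\alpha)^2}{4\kappa^2}\,\E\bigl(|gg'|-gg'\bigr).
\]
This function is continuous, nonnegative, and positive for $q<1$. Let $\gamma>0$ be its minimum on $[-1,1-\varepsilon^2/4]$. We now require $6\varepsilon_1\le\min\{\gamma/2,\varepsilon^2/4\}$, and put $T_1=\lceil4/\gamma\rceil$.

Take two admissible orbits $(x_u)$ and $(x'_u)$, and let $q_u$ be the cosine of the angle between $x_u$ and $x'_u$. Fix $t\ge L+T_0$. By Lemma~\ref{lem:model} with $T=2(L+T_0+T_1+1)$, one model covers both orbits from time $t-L$ to time $t+T_0+T_1$.

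Let $t+T_0\le u<t+T_0+T_1$. By Proposition~\ref{pro:reg}(i), $\zeta_u\le\varepsilon_1$. Then \eqref{gz} gives
\begin{equation}\label{profile}
\left\|\frac{x_{u+1}}{\av{x_{u+1}}}-\frac{\phi(g_u)}{\kappa}\right\|_{\rm av}\le\frac{2\varepsilon_1}\kappa\le3\varepsilon_1 ,
\end{equation}
and likewise for the second orbit. The correlation of $g_u$ and $g'_u$ is $q_u$, because $V_u$ is an isometry. Therefore
\[
q_{u+1}\ge f(q_u)-6\varepsilon_1\ge\min\{q_u+\gamma/2,\ 1-\varepsilon^2/2\}.
\]
After $T_1$ steps we get $q_{t+T_0+T_1}\ge1-\varepsilon^2/2$. Since $t$ was arbitrary, the directions of the two orbits are within $\varepsilon$ of each other at all times from $L+2T_0+T_1$ on.

\subsection{Step 3: The eigenvector}

Multiply all weights by $(2/\rho)^{1/L}$ and add independent $N(0,1)$ biases. The new autoencoder has weight parameter $2^{1/L}\scr$, and its bias-free part is $2\X_0/\rho$. By Theorem~\ref{thm:fix}(ii), w.o.p.\ it has no fixed point. By Lemma~\ref{lem:LS}, $\X_0$ then has a unit eigenvector $v$ with eigenvalue $\lambda\ge\rho/2\ge\varepsilon$.

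The vector $v=\X_0(v)/\lambda$ lies in $\Omega_\alpha$, so it is admissible. Step 1 gives $|\lambda-\rho|\le\varepsilon$, and \eqref{profile} gives the law of the coordinates of $v$. Step 2, with the orbit of $v$ as the second orbit, gives the second bound in \eqref{align}. In case (iii) every eigenvector is admissible, which proves the last assertion. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor:dir}}

By Theorem~\ref{thm:fix}(ii), w.o.p.\ every orbit of $\X$ tends to infinity and has $\|s_{m+1}\|\ge\|s_m\|$ for large $m$. Since $\X-\X_0$ is bounded, $\|\X_0(s_m)\|\ge\|s_m\|/2$ for large $m$. By Theorem~\ref{thm:PF}(ii), the direction of the $m_0$-th iterate of $\X_0$ at $s_m$ is within $\varepsilon$ of $v$. This iterate differs from $s_{m+m_0}$ by a vector that is bounded uniformly in $m$, while $\|s_{m+m_0}\|\to\infty$. \hfill$\square$

\section{Appendix}

The notation in this section is local. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. Let $\mathbb V$ be the set of $U\in\R^{n\times T}$ with $U^\top U=I$.

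\subsection*{A: Proof of Theorem~\ref{thm:G}}

We use the following lemma, which is proved in Appendix B.

\begin{lemma}\label{lem:sym}
For all $T$ and $\delta>0$ there is $K_1$ with the following property. For every $n$ and every finite family $(U_j)$ in $\mathbb V$ there are random variables $p_j$, with $\E p_j=0$ and $\E e^{p_j}\le e^{K_1}$, such that for all deterministic weights $w_j>0$,
\[
\E\bigl\langle\|R-R^\top\|_F^2\bigr\rangle\le\delta,\qquad R=U_j^\top U_{j'} .
\]
Here $\langle\cdot\rangle$ is the average over independent indices $j,j'$ with law proportional to $w_je^{p_j}$.
\end{lemma}

\textit{Reduction to a finite set.} Let $\mathcal S$ be the set of $(U,Y)\in\mathbb V\times\R^{n\times T}$ with $\|Y\|\le3\sqrt n$ for which no $(G,H)\in\mathcal A$ satisfies
\begin{equation}\label{AO}
\|(Y-G)u\|\le\|H^\top Uu\|+\eta\sqrt n\|u\|\qquad\text{for all }u\in\R^T .
\end{equation}
We have $\|\Gamma\|\le3\sqrt n$ with probability at least $1-e^{-n/2}$. On this event, the conclusion of the theorem fails only if $(U,\Gamma U)\in\mathcal S$ for some $U$. So we may assume that $\mathcal S\neq\emptyset$.

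Put $\epsilon=\eta/20$. Choose at most $e^{K_0n}$ points $(U_j,Y_j)\in\mathcal S$, with $K_0=K_0(T,\eta)$, such that each $(U,Y)\in\mathcal S$ has $\|U-U_j\|\le\epsilon$ and $\|Y-Y_j\|\le\epsilon\sqrt n$ for some $j$. Let $D=\min_j\|Y_j-\Gamma U_j\|$. If $\|\Gamma\|\le3\sqrt n$ and $(U,\Gamma U)\in\mathcal S$, then $D\le4\epsilon\sqrt n$. Since $D$ is a $1$-Lipschitz function of $\Gamma$, Gaussian concentration reduces the theorem to the bound
\begin{equation}\label{half}
\PP\{D\le5\epsilon\sqrt n\}\le1/2 .
\end{equation}

\textit{Interpolation.} Let $G,H\in\R^{n\times T}$ and $\Xi\in\R^{T\times T}$ be standard Gaussian, independent of each other and of $\Gamma$. For $t\in[0,1]$ put
\begin{gather*}
Z_j=Y_j-\sqrt{1-t}\,\Gamma U_j-\sqrt t\,G,\qquad B_j=10\epsilon\sqrt n\,I+\sqrt t\,(H^\top U_j+\Xi),\\
M_j=(B_j^\top B_j-Z_j^\top Z_j)/n .
\end{gather*}
Fix a smooth function $0\le\chi\le1$ on symmetric $T\times T$ matrices, with compact support in the positive definite cone, such that $\chi(M)=1$ for $75\epsilon^2I\preceq M\preceq100\epsilon^2I$. Let $m(t)=\E\max_j\chi(M_j)$.

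At $t=0$ we have $m(0)\ge\PP\{D\le5\epsilon\sqrt n\}$. At $t=1$, if $\chi(M_j)>0$ and $\|\Xi\|\le10\epsilon\sqrt n$, then $(U_j,Y_j)$ satisfies \eqref{AO}, so $(G,H)\notin\mathcal A$. Hence $m(1)\le1/4+o(1)$.

Take $(p_j)$ from Lemma~\ref{lem:sym}, independent of everything else. For $\beta>0$ put
\[
\Psi_j=\beta n\chi(M_j),\qquad F(t)=\E\log\sum_je^{\Psi_j+p_j}.
\]
Keeping only the index that maximizes $\Psi_j$ gives a lower bound on $F$, and Jensen's inequality gives an upper bound:
\begin{equation}\label{softmax}
\beta n\,m(t)\le F(t)\le\beta n\,m(t)+K_0n+K_1 .
\end{equation}
The gradients of $\Psi_j$ in $B_j$ and in $Z_j$ are $P_j=2\beta B_j\nabla\chi(M_j)$ and $Q_j=-2\beta Z_j\nabla\chi(M_j)$. Since $\nabla\chi$ vanishes outside the positive definite cone,
\begin{equation}\label{PQ}
P_j^\top P_j-Q_j^\top Q_j=4\beta^2n\,\nabla\chi(M_j)\,M_j\,\nabla\chi(M_j)\succeq0 .
\end{equation}

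Corresponding rows of $Z_j$ and $Z_{j'}$ have cross-covariance $(1-t)R+tI$. Those of $B_j$ and $B_{j'}$ have cross-covariance $t(I+R)$. All other pairs of rows are independent. Gaussian integration by parts therefore gives, for $0<t<1$,
\begin{equation}\label{Fprime}
2F'(t)=\E\Bigl\langle2\nabla_B^2\Psi_j+2\|P_j\|_F^2-\tr P_j(I+R)P_{j'}^\top-\tr Q_j(I-R)Q_{j'}^\top\Bigr\rangle .
\end{equation}
Here $\nabla^2_B$ is the Laplacian in $B_j$, and the weights are $w_j=e^{\Psi_j}$.

Let $S=(R+R^\top)/2$, so that $I\pm S\succeq0$. By the Cauchy--Schwarz inequality and \eqref{PQ},
\begin{multline*}
\tr P_j(I+S)P_{j'}^\top+\tr Q_j(I-S)Q_{j'}^\top\\
\le\frac12\sum_{i=j,j'}\Bigl(\tr P_i(I+S)P_i^\top+\tr P_i(I-S)P_i^\top\Bigr)=\|P_j\|_F^2+\|P_{j'}\|_F^2 .
\end{multline*}
So the last three terms of \eqref{Fprime} have a nonnegative average once $R$ is replaced by $S$.

It remains to bound the errors. Let $\Lambda=\sqrt n+\|H\|+\|\Xi\|$, so that $\|B_j\|\le\Lambda$ and $\E\Lambda^4=O(n^2)$. With constants depending only on $T$ and $\eta$,
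\[
\|Q_j\|_F\le\|P_j\|_F=O(\beta\Lambda),\qquad\nabla_B^2\Psi_j=O(\beta\Lambda^2/n).
\]
Apply Lemma~\ref{lem:sym} conditionally on $\Gamma,G,H,\Xi$, together with the Cauchy--Schwarz inequality. This yields $F'(t)\ge-O(\beta)-O(\beta^2n\sqrt\delta)$. By \eqref{softmax},
\[
m(0)\le m(1)+K_0/\beta+O(\beta\sqrt\delta)+o(1).
\]
Choose $\beta=10K_0$, then $\delta$ small, then $n$ large. This proves \eqref{half}. \hfill$\square$

\subsection*{B: Proof of Lemma~\ref{lem:sym}}

That the Ghirlanda--Guerra identities \cite{GG} force overlap matrices to be symmetric is due to Panchenko \cite{Pan}. The argument below uses only three of these identities.

Let $M=T+T^2$. If $u_1,\dots,u_T$ are the columns of $U_j$, let $\Phi_j$ be the matrix whose $M$ orthonormal columns are the vectors $u_a$ and $u_a\otimes u_b$ in $\R^n\oplus\R^{n^2}$. Let $\Lambda$ be a standard Gaussian matrix of the same shape, and put $h(j)=\Lambda^\top\Phi_j$. Let $\Theta$ be an independent $M\times M$ matrix, uniform on the cube $\max_{a,b}|\Theta_{ab}-I_{ab}|\le1/(4M)$. For a large number $\nu$ put
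\[
p_j=\nu\sum_{a,b}\Theta_{ab}h_{ab}(j).
\]
Then $\E p_j=0$ and $\log\E e^{p_j}=O(\nu^2)$. In the rest of the proof $\E$ integrates over $\Lambda$ only, $\E_\Theta$ integrates over $\Theta$, and implicit constants depend only on $T$.

\textit{Integration by parts.} Let $j_1,j_2,j_3$ be independent samples under $\langle\cdot\rangle$, and put $\mathcal K_{il}=\Phi_{j_i}^\top\Phi_{j_l}$. We have $\E[h(j)p_{j'}]=\nu\Theta(\Phi_j^\top\Phi_{j'})^\top$. So for a bounded deterministic function $f=f(j_1,j_2)$,
\begin{equation}\label{ibp}
\E\langle f\,h(j_1)\rangle=\nu\Theta\,\E\langle f\,(I+\mathcal K_{12}-2\mathcal K_{13})\rangle^\top .
\end{equation}
In particular $\E\langle h\rangle=\nu\Theta\,\E\langle I-\mathcal K_{12}\rangle^\top=O(\nu)$. This also holds on the cube of twice the size.

\textit{Concentration.} Let $\varphi(\Theta)=\log\sum_jw_je^{p_j}$, and let $\partial$ be the derivative in the direction $e$ of the coordinate $\Theta_{ab}$. Then $\varphi$ is convex, $\partial\varphi=\nu\langle h_{ab}\rangle$, and $\partial^2\varphi=\nu^2\langle(h_{ab}-\langle h_{ab}\rangle)^2\rangle$. Since $\partial\E\varphi=O(\nu^2)$, integration in $\Theta_{ab}$ gives
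\[
\E_\Theta\E\bigl\langle(h_{ab}-\langle h_{ab}\rangle)^2\bigr\rangle=O(1).
\]
Next, $\varphi$ is $O(\nu)$-Lipschitz in $\Lambda$, so $\E|\varphi-\E\varphi|=O(\nu)$. By convexity, for $0<y\le1/(4M)$,
\[
|\partial\varphi-\partial\E\varphi|(\Theta)\le\partial\E\varphi(\Theta+ye)-\partial\E\varphi(\Theta-ye)+\frac1y\sum_{i=-1}^1|\varphi-\E\varphi|(\Theta+iye).
\]
The mean of the right-hand side over $\Lambda$ and $\Theta$ is $O(\nu^2y+\nu/y)$. Taking $y=\nu^{-1/2}$ and combining the two estimates, we obtain
\begin{equation}\label{conc}
\E_\Theta\E\bigl\langle|h_{ab}-\E\langle h_{ab}\rangle|\bigr\rangle=O(\nu^{1/2}).
\end{equation}

Subtract $\E\langle f\rangle\,\E\langle h\rangle$ from \eqref{ibp}, and use \eqref{conc} and $\|\Theta^{-1}\|\le2$. If $k_{il}$ is a fixed linear combination of the entries of $\mathcal K_{il}$, this gives
\begin{equation}\label{GG}
2\,\E\langle f\,k_{13}\rangle=\E\langle f\,k_{12}\rangle+\E\langle f\rangle\,\E\langle k_{12}\rangle+o(1).
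\end{equation}
Here $o(1)$ tends to zero in $L^1(d\Theta)$ as $\nu\to\infty$, uniformly in $n$, the family $(U_j)$ and the weights.

\textit{Symmetry.} Fix $a,b$, and let $A_{il}$ be the $(a,b)$ entry of $R-R^\top$ for $R=U_{j_i}^\top U_{j_l}$. Then $|A_{il}|\le2$ and $A_{li}=-A_{il}$, so $\langle A_{12}\rangle=0$. Both $A_{il}$ and $A_{il}^2$ are linear combinations of entries of $\mathcal K_{il}$. Put $m_r=\E\langle A_{12}^r\rangle$. By \eqref{GG}, up to errors $o(1)$,
\[
2\E\langle A_{12}A_{13}\rangle=m_2,\qquad 2\E\langle A_{12}^3A_{13}\rangle=m_4,\qquad 2\E\langle A_{12}^2A_{13}^2\rangle=m_4+m_2^2 .
\]
The first identity gives
\[
\E\langle(A_{12}+A_{23}+A_{31})^2\rangle=3m_2-6\E\langle A_{12}A_{13}\rangle=o(1).
\]
We may therefore replace $A_{23}$ by $A_{13}-A_{12}$ in its fourth moment. The other two identities then give
\[
m_4=\E\langle(A_{13}-A_{12})^4\rangle+o(1)=2m_4-4m_4+3(m_4+m_2^2)+o(1).
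\]
Thus $\E_\Theta m_2^2\to0$ as $\nu\to\infty$. Summing over $a,b$ and fixing $\nu$ large proves the lemma. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{BSSSS} L.~Berlyand, R.~Sarapin, Y.~Shmalo, V.~Slavin, S.~Sodin, Randomly initialized autoencoders: fixed points and edge-of-chaos, arXiv:2608.14638.

\bibitem{BKS} L.~Berlyand, O.~Krupchytskyi, V.~Slavin, Random weights of DNNs and emergence of fixed points, arXiv:2501.04182.

\bibitem{Bunin} G.~Bunin, Ecological communities with Lotka--Volterra dynamics, \textit{Phys. Rev. E} 95 (2017), 042414.

\bibitem{CS} Y.~Cho, L.~Saul, Kernel methods for deep learning, \textit{NeurIPS} (2009).

\bibitem{EKS} A.~Edelman, E.~Kostlan, M.~Shub, How many eigenvalues of a random matrix are real?, \textit{J. Amer. Math. Soc.} 7 (1994), 247--267.

\bibitem{GG} S.~Ghirlanda, F.~Guerra, General properties of overlap probability distributions in disordered spin systems, \textit{J. Phys. A} 31 (1998), 9149--9155.

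\bibitem{Gordon} Y.~Gordon, Some inequalities for Gaussian processes and applications, \textit{Israel J. Math.} 50 (1985), 265--289.

\bibitem{GRY} H.~Gutfreund, J.~D.~Reger, A.~P.~Young, The nature of attractors in an asymmetric spin glass with deterministic dynamics, \textit{J. Phys. A} 21 (1988), 2775--2797.

\bibitem{HN} B.~Hanin, M.~Nica, Products of many large random matrices and gradients in deep neural networks, \textit{Comm. Math. Phys.} 376 (2020), 287--322.

\bibitem{HDR} S.~Hayou, A.~Doucet, J.~Rousseau, On the impact of the activation function on deep neural networks training, \textit{ICML} (2019).

\bibitem{KS} J.~Kadmon, H.~Sompolinsky, Transition to chaos in random neuronal networks, \textit{Phys. Rev. X} 5 (2015), 041030.

\bibitem{LN} B.~Lemmens, R.~Nussbaum, \textit{Nonlinear Perron--Frobenius Theory}, Cambridge University Press, 2012.

\bibitem{MP} S.~Matzberger, J.~Prochno, The information cost of depth in random ReLU networks, arXiv:2612.30696.

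\bibitem{Pan} D.~Panchenko, Free energy in the mixed $p$-spin models with vector spins, \textit{Ann. Probab.} 46 (2018), 865--896.

\bibitem{Poole} B.~Poole, S.~Lahiri, M.~Raghu, J.~Sohl-Dickstein, S.~Ganguli, Exponential expressivity in deep neural networks through transient chaos, \textit{NeurIPS} (2016).

\bibitem{RS} B.~Rider, C.~D.~Sinclair, Extremal laws for the real Ginibre ensemble, \textit{Ann. Appl. Probab.} 24 (2014), 1621--1651.

\bibitem{Ros} V.~Ros, F.~Roy, G.~Biroli, G.~Bunin, A.~M.~Turner, Generalized Lotka--Volterra equations with random, nonreciprocal interactions: the typical number of equilibria, \textit{Phys. Rev. Lett.} 130 (2023), 257401.

\bibitem{SCS} H.~Sompolinsky, A.~Crisanti, H.-J.~Sommers, Chaos in random neural networks, \textit{Phys. Rev. Lett.} 61 (1988), 259--262.

\bibitem{WT} G.~Wainrib, J.~Touboul, Topological and dynamical complexity of random neural networks, \textit{Phys. Rev. Lett.} 110 (2013), 118101.

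\bibitem{Wendel} J.~G.~Wendel, A problem in geometric probability, \textit{Math. Scand.} 11 (1962), 109--111.

\bibitem{MG} \textit{A matrix Gordon inequality for non-convex min-max problems via nested Gibbs measures}, arXiv:2612.20278.

\bibitem{Eq} \textit{On the number of equilibria of random recurrent neural networks}, arXiv:2612.43803.

\end{thebibliography}

\end{document}
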